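# Worst-case Size of Anytime-valid Rank Tests under Gaussian Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-valid rank tests for program evaluation are exact for exchangeable treatment estimates. For serially correlated estimates, van Meer and Koning (2025) average in blocks, a remedy they support by simulation. We determine how much protection it gives for stationary Gaussian estimates with autocorrelations $\varrho_h\ge0$ satisfying $0<\sum_h h\varrho_h<\infty$, as the block length $B$ and the number $n$ of pre-treatment blocks grow. Consider rank tests that ignore the arrival order of the blocks seen so far, such as the log-optimal martingales for post-exchangeable alternatives. Over an unlimited horizon, their worst-case size at nominal level $\alpha$ is
$$1-(1-\alpha)^{(\log n)^{D/B}}+o(1),$$
for an explicit constant $D$. An average of Gaussian rank martingales attains this value. With $T_0$ pre-treatment periods, $B\gg\log\log T_0$ is therefore necessary and sufficient to protect all these tests. For rank martingales that may use the arrival order, the threshold is instead the cube root of the horizon.

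## 1 Introduction

A unit is treated at a known date, and an estimate of the treatment effect arrives in every period. We hold $T_0$ estimates from before the treatment and may watch the later ones for as long as we like. Van Meer and Koning (2025) rank each new estimate among the earlier ones and turn these ranks into a test martingale $W_t$. If the estimates are exchangeable, then
$$\Pr\left(\sup_t W_t\ge1/\alpha\right)\le\alpha .$$

Time series are rarely exchangeable. For serially dependent estimates, they propose to apply the test to means of $B$ consecutive periods. Their simulations, which cover 30 post-treatment blocks, show that this reduces the size distortion.

Blocking leaves a correlation of order $1/B$ between neighbouring blocks. A test with a fixed number of blocks cannot notice this when $B$ is large, but an anytime-valid test has unlimited time to find it. We ask whether any block length protects a test that never has to stop.

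### 1.1 Contribution

We answer this question asymptotically, for stationary Gaussian estimates with non-negative autocorrelations and $0<\sum_h h\varrho_h<\infty$. The answer depends on what the test remembers.

**Count rules.** A count rule uses only the number of post-treatment blocks that currently lie in each slot between the pre-treatment blocks. We find the exact limit of the worst-case size over all such rules. It equals $\alpha$ if and only if $B/\log\log T_0\to\infty$, even with an unlimited horizon. The worst case is attained by the "adaptive mixture" of van Meer and Koning, with a growing grid of small effect sizes.

**Order-dependent rules.** Their general construction also allows bets on the arrival order. With $T_1$ post-treatment periods, all these tests are protected if $B\gg T_1^{1/3}$. If $B\ll T_1^{1/3}$, one of them rejects with probability tending to one. No block length protects this class over an unlimited horizon.

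### 1.2 Example: difference-in-differences

Suppose that trends are parallel and that the errors are independent across units and Gaussian AR(1) over time, with a common coefficient $\phi\in(0,1)$. Without a treatment effect, the difference-in-differences estimates form an AR(1) process plus a random constant. The constant does not affect the ranks, so our results apply, with $D=2\phi/(1-\phi^2)$.

### 1.3 Related literature

Chernozhukov et al. (2018, 2021) study permutation inference under dependence at a fixed sample size. Barber and Pananjady (2025) give sharp bounds on the coverage loss of split conformal prediction at one test point. Kuang and Xia (2026) develop rank martingales with a fixed reference sample under an exchangeable null. Time-uniform limit theory (Waudby-Smith et al., 2024) calibrates particular statistics. We know of no earlier sharp size bound under serial dependence that holds over a whole class of sequential rank tests and an unlimited horizon.

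Our proofs adapt several existing ideas. Comparing hitting probabilities through last exits comes from potential theory (Chung, 1973; see also Benjamini et al., 1995). Our fixed-time estimate for unordered samples is inspired by the Hermite and complex Gaussian calculations of Han and Niles-Weed (2024). The lower bounds use mixtures as in Robbins (1970), and local betting in the spirit of Saha and Ramdas (2024).

## 2 Background: reduced ranks and count rules

Let $Y_1,Y_2,\dots$ be the post-treatment observations, which we think of as block means. The reference sample consists of $n$ consecutive earlier observations, which divide the line into $n+1$ slots. The *reduced rank* $\widetilde R_t$ is the slot of $Y_t$. The vector $N_t$ counts how many of $Y_1,\dots,Y_t$ lie in each slot.

Monitoring ends at a horizon $M\le\infty$, and we write $K=\min(n,M)$. Let $\mathbb P$ be the law under which all observations are i.i.d. standard normal. The ranks have the same distribution under every exchangeable law without ties.

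**Definition 1.** A *count rule* rejects at $\tau=\inf\{1\le t\le M:N_t\in A_t\}$, for arbitrary sets $A_t$. It has level $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$.

Suppose the reduced ranks are exchangeable under an alternative, as they are when the post-treatment data are exchangeable given the reference sample. Their likelihood ratio, which is the log-optimal martingale, is then a function of $N_t$. Thresholding it, or an average of such martingales, gives a count rule. The main example is the Gaussian reduced-rank martingale with effect size $\theta$:
$$W_t^\theta=\mathbb E^{\mathbb P}[X_t^\theta\mid N_t],\qquad X_t^\theta=e^{\theta S_t-t\theta^2/2},\qquad S_t=Y_1+\dots+Y_t .$$
Repeated two-sample rank tests with arbitrary boundaries are also count rules.

We study these rules when there is no treatment effect, but the data are dependent.

**Assumption 1.** Under $\mathbb Q$, the observations come from a stationary Gaussian sequence with mean zero, variance one and autocorrelations $r_h\ge0$. We write
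$$c=2\sum_{h\ge1}r_h,\qquad \epsilon=2\sum_{h\ge1}hr_h<\infty .$$

The long-run variance is $1+c$, and $c\le\epsilon$. All limits below are along sequences of problems in which $n$, $M$ and $\mathbb Q$ may vary, while $\alpha\in(0,1)$ is fixed.

## 3 Size under serial dependence

### 3.1 Count rules

Theorem 1 is our main result. All proofs are in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, with $\epsilon\to0$, $K\to\infty$ and $c\log\log K\to\lambda\in[0,\infty]$.*

*(i) Every sequence of level-$\alpha$ count rules satisfies*
$$\limsup\mathbb Q(\tau<\infty)\le1-(1-\alpha)^{e^\lambda}.$$

*(ii) Put $\ell=\log K$, $k=\lfloor \ell/(100\log\ell)\rfloor$ and $\theta_l=\ell^{-l}$. The level-$\alpha$ rule that rejects when $k^{-1}\sum_{l=1}^kW_t^{\theta_l}\ge1/\alpha$ has rejection probability tending to this bound.*

To interpret the formula, note that a test can spread its level over roughly $\log K$ nearly independent time scales. It then uses a Gaussian tail event of probability about $1/\log K$ at each scale. Multiplying the variance by $1+c$ multiplies each of these probabilities by about $(\log K)^c\approx e^\lambda$. Part (i) says that no count rule can do more damage, and that the infinitely many scales beyond $n$ add nothing.

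For finite $\lambda$, the theorem also gives the exact correction. Nominal level $1-(1-\alpha)^{e^{-\lambda}}$ restores asymptotic size $\alpha$ for all count rules, and no larger fixed level does.

### 3.2 The comparison behind the upper bound

The path of counts reveals the arrival order. Its laws under $\mathbb P$ and $\mathbb Q$ can therefore be almost singular, and a total variation bound is of no use. We instead compare the first time a rule would reject with the last time it would reject, which involves only two dates at once.

This gives a result that does not need ranks. Call $\tau$ a *symmetric rule* if it is the first $t\le M$ at which $(Y_1,\dots,Y_t)$ lies in a given permutation-invariant Borel set $A_t$.

**Proposition 1.** *Let Assumption 1 hold, with $\epsilon\to0$, $M<\infty$ and $\limsup c\log\log(3M)\le\lambda<\infty$. Uniformly over symmetric rules,*
$$\mathbb Q(\tau=\infty)\ge\mathbb P(\tau=\infty)^{e^\lambda}-o(1).$$

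Ranks enter when we replace $M$ by $\min(n,M)$. At late times, the effect of dependence is carried by the pooled unordered sample, which is independent of the ranks under $\mathbb P$.

### 3.3 Order-dependent rules

**Theorem 2.** *Let Assumption 1 hold, with $\epsilon\to0$ and $K\to\infty$.*

*(i) Suppose $M\epsilon^2\to0$. Consider any test based on the unordered reference sample and on $(Y_1,\dots,Y_M)$. If it has level $\alpha$ under $\mathbb P$, then it has size at most $\alpha+o(1)$ under $\mathbb Q$.*

*(ii) Suppose $M\epsilon^2\to\infty$ and $r_1-r_2\ge\epsilon/4$. Then a test martingale in the reduced-rank filtration reaches $1/\alpha$ by time $M$ with $\mathbb Q$-probability tending to one.*

## 4 Illustration: choosing the block length

Let the per-period estimates be a fixed stationary Gaussian process with autocorrelations $\varrho_h\ge0$ and $0<\sum_{h\ge1}h\varrho_h<\infty$. Put
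$$D=\frac{2\sum_{h\ge1}h\varrho_h}{1+2\sum_{h\ge1}\varrho_h}.$$
We apply the tests to block means, with $T_0=nB$ reference periods and $T_1=MB$ post-treatment periods.

**Corollary 1.** *Let $B,n\to\infty$.*

*(i) For $M=\infty$, the worst-case size of level-$\alpha$ count rules is*
$$1-(1-\alpha)^{(\log n)^{D/B}}+o(1).$$
*It tends to $\alpha$ if and only if $B/\log\log T_0\to\infty$. It tends to one if and only if $B/\log\log T_0\to0$.*

*(ii) For $M\to\infty$ or $M=\infty$, the worst-case size of reduced-rank martingale tests tends to $\alpha$ if $B^3/T_1\to\infty$. It tends to one if $B^3/T_1\to0$.*

## 5 Discussion

Van Meer and Koning motivate the post-exchangeable alternative by its power. Our results give a second reason to use it: its likelihood ratios tolerate weak Gaussian dependence over an unlimited horizon, with very short blocks.

The results are asymptotic and come without a rate, so the formula need not be accurate at $B=3$. We use both Gaussianity and the sign of the autocorrelations, and we do not treat estimated synthetic control weights. The kernel plug-in martingale is not a count rule, so only Theorem 2(i) applies to it.

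## Appendix A: Proofs

### A.1 Conventions and tools

We may assume $M<\infty$. For an upper bound, truncate an infinite-horizon rule at a time $M\ge n$ so late that its rejection probability changes by $o(1)$. The lower bounds use finite horizons.

Throughout, $\epsilon$ is small. The symbol $\delta$ denotes a quantity that depends only on $\epsilon$ and on fixed parameters, and tends to zero with $\epsilon$. It may change between lines, and never depends on $n$, $M$ or the rule.

The *bag* of a vector is the multiset of its entries, and $\mathcal B_t$ is the bag of $(Y_1,\dots,Y_t)$. The *density of a bag* is the density of the randomly permuted vector with respect to the standard Gaussian measure $\gamma^k$. Let $h_j$ be the orthonormal Hermite polynomials. Let $T_\rho$ multiply Hermite terms of degree $j$ by $\rho^j$.

We use four standard facts.

* **(F1)** For $p\ge2$, $\|T_{(p-1)^{-1/2}}f\|_p\le\|f\|_2$. In particular, $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ if $f$ has Hermite degree $j$ (Nelson, 1973).
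* **(F2)** For a centred Gaussian vector with unit variances and covariance at most $2I$, $\|\prod_i f_i(Y_i)\|_2\le\prod_i\|f_i\|_4$ (Chen et al., 2015, Theorem 1(i), applied to $|f_i|^2$).
* **(F3)** For i.i.d. $X_i$ with mean zero and variance one, and $q>2$,
$$\Pr\Big(\max_{t\le T}\Big|\sum_{i\le t}X_i\Big|>z\sqrt T\Big)\le C_q\big(e^{-z^2/C_q}+\mathbb E|X_1|^q\,T^{1-q/2}z^{-q}\big)$$
(Fuk and Nagaev, 1971, with the maximal inequality of Montgomery-Smith, 1993).
* **(F4)** For a polynomial $\Psi$ and a centred Gaussian vector with covariance $\Sigma(s)$, $\frac d{ds}\mathbb E\Psi=\frac12\sum_{i,l}\Sigma'_{il}(s)\,\mathbb E\,\partial_i\partial_l\Psi$.

Put $c_j=2\sum_hr_h^j\le c^j$ and $\kappa=\prod_{j\ge1}(1+c_j)^{-1/2}\ge1-\delta$. For $x\in\mathbb R^k$, define
$$Z_j=k^{-1/2}\sum_{i\le k}h_j(x_i),\qquad |Z|_*^2=\sum_{j\ge1}\frac{c_j}{1+c_j}Z_j^2,$$
$$G_k=\kappa\, e^{|Z|_*^2/2},\qquad \bar G_k=\min(G_k,2k).$$
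By default, $G_t$ is evaluated at $(Y_1,\dots,Y_t)$. Clearly $\bar G_k\ge\kappa$. By the Cauchy–Schwarz inequality,
$$G_m(x)\,G_k(y)\ge\kappa\,G_{m+k}(x,y).\tag{1}$$

### A.2 The density of a bag

**Lemma 1.** *Fix $p,q\ge2$. The following hold under $\mathbb P$.*

*(a) $\mathbb P(G_k>2k)\le\delta k^{-q}$.*

*(b) If $\epsilon\to0$ and $\limsup c\log\log(3b/a)\le\lambda<\infty$, for integers $1\le a\le b$, then $\|(\max_{a\le t\le b}\bar G_t-e^\lambda)_+\|_p\to0$.*

*In particular, $\|\bar G_k-1\|_p\le\delta$ for all $k$.*

*Proof.* We may assume $c>0$. We have $\log G_t\le cZ_1^2/2+V_t/2$, where $V_t=\sum_{j\ge2}c_jZ_j^2$. Fix $s\in(1,2]$. Since $Z_1$ is a normalized Gaussian random walk,
$$\mathbb P\Big(\max_{T/s\le t\le T}cZ_1^2/2>u\Big)\le2e^{-u/(sc)}.$$
Apply (F3) to each $h_j$, $j\ge2$, with $z^2=u(4c)^{-j}$ and $\mathbb E|h_j|^q\le q^{jq/2}$. Outside the resulting events, $V_t\le2u\sum_{j\ge2}4^{-j}<u$ for $T/2\le t\le T$. Summing over $j$ gives, for $u\ge c$ and any fixed $q>2$,
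$$\mathbb P\Big(\max_{T/s\le t\le T}V_t>u\Big)\le C_q\Big(e^{-u/(C_qc^2)}+(c^2/u)^{q/2}T^{1-q/2}\Big).$$
Taking $u$ proportional to $\log 2k$ and enlarging $q$ proves (a).

For (b), fix $u_0>\lambda$, and choose $s>1$ and $\eta>0$ with $(1-\eta)u_0/s>\lambda$. Cover $[a,b]$ by at most $C_se^{(\lambda+o(1))/c}$ geometric intervals $[T/s,T]$. On each of them, for $u\ge u_0$,
$$\mathbb P(\max\log\bar G_t>u)\le2e^{-(1-\eta)u/(sc)}+Ce^{-u/(Cc^2)}+Cc^qT^{1-q/2}\,1\{e^u\le2T\}.$$
Multiply by $pe^{pu}$, integrate over $u\ge u_0$, and sum over the intervals. The first two terms vanish by the choice of $s$ and $\eta$. The last contributes $O(c^q)$ if $q>2p+2$. Now let $u_0\downarrow\lambda$.

The final claim follows from the case $a=b$ and $\bar G_k\ge\kappa$. ∎

**Lemma 2.** *Fix $p\ge2$. Let $I$ be an interval of $k$ dates, and let $\mathcal H$ be a σ-field determined by finitely many observations outside $I$. Let $L$ be the $\mathbb Q$-conditional density of the bag of $Y_I$ given $\mathcal H$. Then*
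$$\|L-\bar G_k\|_{L^p(\gamma^k\otimes\mathbb Q)}\le\delta k^{-1/2}.$$

*Proof.* By Jensen's inequality, it suffices to take $\mathcal H=\sigma(Y_J)$ for a finite set $J$ outside $I$. We pass through the function
$$F(x)=\mathbb E_\zeta\prod_{i\le k}\big(1+k^{-1/2}g(x_i)\big),\qquad g=\sum_{j\ge1}\sqrt{c_j}\,\zeta_jh_j,$$
where the $\zeta_j$ are independent standard normals.

**Step 1: A norm inequality for symmetric functions.** Let $z_j$ be independent standard complex Gaussians, and let $\vartheta>0$ be a small absolute constant. Put
$$v_j=\sqrt e\,\vartheta^jz_j,\qquad f=k^{-1/2}\sum_{j=1}^dv_jh_j,\qquad \Pi=\prod_{i\le k}(1+f(x_i)).$$
For symmetric $R\in L^2(\gamma^k)$, write $\widehat R=\int R\,\Pi\,d\gamma^k$. We claim that
$$\|T_\vartheta R\|_2^2\le\lim_{d\to\infty}\mathbb E_z|\widehat R|^2.\tag{2}$$

A Hermite coefficient $R_\mu$ of $R$ depends only on the numbers $\mu_j$ of coordinates of degree $j\ge1$. Let $s=\sum\mu_j$ and $(k)_s=k!/(k-s)!$. There are $n_\mu=(k)_s/\prod\mu_j!$ coefficients of type $\mu$. The left side of (2) is
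$$\sum_\mu n_\mu R_\mu^2\,\vartheta^{2\sum j\mu_j}.$$
Monomials in $z$ are orthogonal, with $\mathbb E|z_j|^{2\mu_j}=\mu_j!$. So the right side is the same sum with the extra factor $(k)_s(e/k)^s\ge1$.

**Step 2: Comparing $L$ with $F$.** Whiten $Y_J$ into a standard normal vector $\xi$, and let $u_i=\operatorname{Cov}(Y_i,\xi)$. The covariances between $I$ and $J$ sum to at most $\epsilon$, so $\sum_{i\in I}|u_i|\le2\epsilon$.

Let $\rho=\vartheta/\sqrt{p-1}$. Divide all off-diagonal covariances of $(Y_I,\xi)$ by $\rho^2$, and define $L'$ and $F'$ from these new covariances. Then $L=T_\rho L'$ and $F=T_\rho F'$. By (F1),
$$\|L-F\|_p\le\|T_\vartheta(L'-F')\|_2 .$$
The action of $T_\vartheta$ on $\xi$ is a contraction, so we can apply (2) for each $\xi$. In the rest of this step, $Y,\xi,r_h,c_j,u_i$ refer to the rescaled model, and $\epsilon'=\epsilon/\rho^2$.

Put $w=\sum_j3^j|v_j|$. By (F1) and $h_j'=\sqrt j\,h_{j-1}$, the $L^4$ norms of $f$, $f'$ and $f''$ are at most $w/\sqrt k$. Since $f$ has mean zero, expanding the fourth power gives $\|1+f\|_4\le e^{2w^2/k}$. Consider a product of factors $1+f$ and $s$ factors from $\{f,f',f''\}$, at distinct coordinates. By (F2), its $L^2$ norm is at most
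$$(w/\sqrt k)^s\,e^{2w^2}.\tag{3}$$

We have $\widehat{L'}=\mathbb E[\Pi\mid\xi]$. The Gaussian Poincaré inequality and (3) give
$$\big\|\mathbb E[\Pi\mid\xi]-\mathbb E\Pi\big\|_2\le\sum_i|u_i|\,\|\partial_i\Pi\|_2\le2\epsilon'k^{-1/2}we^{2w^2}.$$

To compute $\mathbb E\Pi$, multiply the correlations within $I$ by $s\in[0,1]$. Put $\Phi(s)=\mathbb E_s\Pi$ and $\psi(s)=\sum_{i<l}\mathbb E_s[f(Y_i)f(Y_l)]$. By (F4),
$$\Phi'(s)=\sum_{i<l}r_{l-i}\,\mathbb E_s\Big[f'(Y_i)f'(Y_l)\prod_{m\ne i,l}(1+f(Y_m))\Big].$$
In each term, make $(Y_i,Y_l)$ independent of the other coordinates. By (F4) and (3), this changes the expectation by at most $2\epsilon'(w/\sqrt k)^3e^{2w^2}$. Next replace the mean of the remaining product by $\Phi(s)$. This changes that mean by at most $(2w/\sqrt k+w^2/k)e^{2w^2}$. Since $\sum_{i<l}r_{l-i}\le k\epsilon'$, we obtain
$$|\Phi'-\psi'\Phi|\le C\epsilon'k^{-1/2}e^{Cw^2},\qquad|\psi'|\le\epsilon'w^2,$$
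with $C$ absolute. Moreover, $\Phi(0)=1$ and $\psi(0)=0$.

Let $\sigma=\frac12\sum_{j\le d}c_jv_j^2$. The identity $\mathbb E[h_j(Y_i)h_{j'}(Y_l)]=1\{j=j'\}r_{l-i}^j$ gives $|\psi(1)-\sigma|\le\epsilon'w^2/k$. Solving the differential inequality yields
$$|\mathbb E\Pi-e^\sigma|\le C\epsilon'k^{-1/2}e^{Cw^2}.$$

On the other hand,
$$\widehat{F'}=\mathbb E_\zeta\Big(1+k^{-1}\sum_{j\le d}\sqrt{c_j}\,\zeta_jv_j\Big)^k=\sum_{s\ge0}\frac{(k)_{2s}}{k^{2s}}\frac{\sigma^s}{s!},$$
where $(k)_{2s}=0$ for $2s>k$. Since $0\le1-(k)_{2s}/k^{2s}\le2s^2/k$, this satisfies the same bound as $\mathbb E\Pi$. For $\vartheta$ small enough, $\mathbb E_ze^{2Cw^2}<\infty$. Hence (2) gives $\|L-F\|_p\le C_p\epsilon k^{-1/2}$.

**Step 3: Comparing $F$ with $\bar G_k$.** Return to the original covariances, and put $a_i=g(x_i)/\sqrt k$. Define
$$\Theta=\prod_i(1+a_i),\qquad\mathcal E=e^{\sum_i a_i-\|g\|_2^2/2},\qquad\Xi=\Big|\sum_ia_i^2-\|g\|_2^2\Big|+\sum_i|a_i|^3 .$$
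Then $F=\mathbb E_\zeta\Theta$, and a Gaussian integral gives $G_k=\mathbb E_\zeta\mathcal E$.

Fix an even $r$. By (F1), $\|g\|_{3r}\le\sum_j(3rc)^{j/2}|\zeta_j|$. We also have $\int\Theta^rd\gamma^k\le\exp(C_r\|g\|_r^2)$. Together with the Marcinkiewicz–Zygmund inequality, these give
$$\|\Theta\|_r\le2,\qquad\|\Xi\|_r\le\delta k^{-1/2},$$
where the norms are taken jointly in $(x,\zeta)$.

If $\Xi\le1/8$, Taylor's formula gives $|\log\Theta-\log\mathcal E|\le\Xi$, and so $|\Theta-\mathcal E|\le2\Xi|\Theta|$. The event $\Xi>1/8$ has probability at most $\delta k^{-r/2}$. Also, on $\{G_k\le2k\}$,
$$\mathbb E_\zeta\mathcal E^2\le\exp\Big(2\sum_jc_jZ_j^2\Big)\le(G_k/\kappa)^8\le(4k)^8 .$$
Hölder's inequality with $r$ large now gives $\|(F-G_k)1\{G_k\le2k\}\|_p\le\delta k^{-1/2}$. On the complement,
$$\|(F-2k)1\{G_k>2k\}\|_p\le(2+2k)\,\mathbb P(G_k>2k)^{1/(2p)},$$
and Lemma 1(a) completes the proof. ∎

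Lemmas 1 and 2 imply $\|L\|_2\le2$ and $\|L-1\|_1\le\delta$. They therefore give the following.

**Decoupling.** At a total variation cost of $\delta$, the bag of an interval can be replaced by an i.i.d. bag that is independent of the observations outside the interval.

Write $\mathcal G_t=\sigma(\mathcal B_t,Y_{t+1},\dots,Y_M)$. These σ-fields decrease in $t$.

**Lemma 3.** *For $m<t$, $E\in\sigma(Y_1,\dots,Y_m)$ and $E'\in\mathcal G_t$,*
$$|\mathbb Q(E\cap E')-\mathbb Q(E)\mathbb Q(E')|\le\sqrt{m/t}+\delta .$$
*The same holds for $\mathbb P$.*

*Proof.* The squared canonical correlations between $Y_{\le m}$ and $Y_{>t}$ sum to at most $4\epsilon^2$. By Pinsker's inequality, we may make these vectors independent at cost $\delta$. Decouple the bag of $(m,t]$ as well.

Now average $1_E$ over the order of the first $m$ observations given their bag, and average $1_{E'}$ over $Y_{>t}$. This leaves the covariance of $[0,1]$-valued functions $\psi(\mathcal B_m)$ and $\chi(\mathcal B_t)$. Finally, replace $\mathcal B_m$ by an i.i.d. bag. For i.i.d. data and symmetric $\chi$, the Hoeffding decomposition gives $\operatorname{Var}\mathbb E[\chi\mid Y_{\le m}]\le(m/t)\operatorname{Var}\chi$. The Cauchy–Schwarz inequality finishes the proof. ∎

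### A.3 The last-exit inequality

**Lemma 4.** *For every horizon $M$ and every symmetric rule,*
$$\mathbb Q(\tau<\infty)\le\mathbb E^{\mathbb P}[\bar G_\tau;\tau<\infty]+\delta+\delta\sum_{k\ge0}\frac{\mathbb E^{\mathbb P}[\bar G_{\tau+k};\tau+k\le M]}{(1+k)^2}.$$

*Proof.* **Step 1: First entrance and last exit.** Let $\nu_m=\mathbb P(\tau=m\mid\mathcal B_m)$. Let $\sigma$ be the last $t\le M$ at which the sample lies in $A_t$. Then $\{\sigma=t\}\in\mathcal G_t$, and $\sigma$ exists exactly when $\tau<\infty$.

Write $\langle\cdot\rangle_t$ for the average over all orderings of $\mathcal B_t$, with $Y_{>t}$ fixed. Then
$$\sum_{m\le t}\langle\nu_m\rangle_t=\mathbb P(\tau\le t\mid\mathcal B_t)=1\quad\text{on }A_t.\tag{4}$$
Given $\mathcal G_t$, the bag $\mathcal B_m$ is a random subset of $\mathcal B_t$. Let $R_{m,t}$ be its $\mathbb Q$-conditional density relative to a uniform subset, with $R_{t,t}=1$. Then
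$$\sum_t\mathbb E^{\mathbb Q}\Big[\sum_{m\le t}\langle\nu_mR_{m,t}\rangle_t;\ \sigma=t\Big]\le\sum_m\mathbb E^{\mathbb Q}\nu_m\le\mathbb E^{\mathbb P}[\bar G_\tau;\tau<\infty]+\delta.\tag{5}$$
For the last inequality, let $L_m$ be the unconditional density of $\mathcal B_m$. The middle sum equals $\mathbb E^{\mathbb P}[L_\tau;\tau<\infty]$. Lemma 2 with $p=4$, summed over $m$, gives $\mathbb E^{\mathbb P}\sup_m|L_m-\bar G_m|\le\delta$.

It remains to show that $R_{m,t}$ is rarely much below one.

**Step 2: Bad splits.** Fix $\eta\in(0,1/8)$. For $m<t$, call the shorter of $[1,m]$ and $(m,t]$ the *small* segment, taking the first in case of a tie. Call the other the *big* segment, and put $j=\min(m,t-m)$. Then $R_{m,t}=L^sL^b/L^0$, where:

* $L^s$ is the density of the small bag given $Y_{>t}$;
* $L^b$ is the density of the big bag given the small bag and $Y_{>t}$;
* $L^0$ is the density of $\mathcal B_t$ given $Y_{>t}$.

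Let $G^s$ and $G^b$ be the values of $G$ on the two segments. Define
$$E^s_{m,t}=\{L^s<(1-\eta)G^s\},\qquad E^b_{m,t}=\{L^b<(1-\eta)G^b\}\setminus E^s_{m,t},$$
$$O_t=\{L^0>(1+\eta)\bar G_t\}.$$
Outside these events, (1) gives $R_{m,t}\ge1-4\eta$.

Let $\mathbb H_t$ be the law under which $Y_{\le t}$ is i.i.d. and independent of $Y_{>t}$, while $Y_{>t}$ keeps its $\mathbb Q$-law. Lemma 1(a) and Lemma 2 with $p=24$ give
$$\mathbb H_t(E^s_{m,t})\le\delta j^{-12},\qquad\mathbb H_t(E^b_{m,t})\le\delta t^{-12},\qquad\mathbb H_t(O_t)\le\delta t^{-12}.\tag{6}$$
For the middle bound, apply the lemmas under $L^s\cdot\mathbb H_t$, which gives the small bag and $Y_{>t}$ their joint $\mathbb Q$-law. Then use $L^s\ge1/2$ outside $E^s_{m,t}$.

Put $\pi_{m,t}=\mathbb H_t(E^s_{m,t}\mid Y_{>t})$ and
$$\Delta_t=1_{O_t}+\sum_{m<t}\Big(\langle1_{E^b_{m,t}}\rangle_t+\big|\langle1_{E^s_{m,t}}\rangle_t-\pi_{m,t}\big|\Big).$$
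Given $Y_{>t}$, the quantity $\langle1_{E^s_{m,t}}\rangle_t$ is a U-statistic of order $j$ under $\mathbb H_t$, with mean $\pi_{m,t}$. It is an average of means of $\lfloor t/j\rfloor$ i.i.d. terms (Hoeffding, 1963). By the Marcinkiewicz–Zygmund inequality and (6), its centred $L^6(\mathbb H_t)$ norm is at most $\delta t^{-1/2}j^{-3/2}$.

It follows that $\|\Delta_t\|_{L^6(\mathbb H_t)}\le\delta t^{-1/2}$. Since $\Delta_t$ is $\mathcal G_t$-measurable,
$$\mathbb E^{\mathbb Q}\Delta_t^3\le\|L^0\|_2\|\Delta_t\|_6^3\le\delta t^{-3/2},\qquad\text{and so}\qquad\mathbb E^{\mathbb Q}\sup_t\Delta_t\le\delta.\tag{7}$$

For fixed $m$ and a fixed value of the first bag, its density given $Y_{>t}$ is a reverse martingale in $t$. Doob's $L^{24}$ inequality therefore extends the first bound in (6) to
$$\mathbb E^{\mathbb Q}\sup_{t\ge2m}\pi_{m,t}\le\delta m^{-12}.\tag{8}$$

**Step 3: Summing the errors.** Since $0\le\nu_m\le1$,
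$$\langle\nu_m1_{E^s_{m,t}}\rangle_t\le\min\{\langle\nu_m\rangle_t,\pi_{m,t}\}+\big|\langle1_{E^s_{m,t}}\rangle_t-\pi_{m,t}\big|.$$
For $m\le t/2$, bound the minimum by $\pi_{m,t}$. For $m=t-k>t/2$, bound it by $\eta k^{-2}+\eta^{-1}k^2\pi_{m,t}\langle\nu_m\rangle_t$. By (4), we obtain on $A_t$
$$1\le\frac{\sum_{m\le t}\langle\nu_mR_{m,t}\rangle_t}{1-4\eta}+\Delta_t+2\eta+\sum_{m\le t/2}\pi_{m,t}+\frac{1_{O_t^c}}\eta\sum_{1\le k<t/2}k^2\pi_{t-k,t}\langle\nu_{t-k}\rangle_t .$$
Integrate this over $\{\sigma=t\}$ under $\mathbb Q$, and sum over $t$. The bounds (5), (7) and (8) handle all terms but the last.

In the last term, drop the restriction $\sigma=t$. Outside $O_t$ we have $L^0\le2\bar G_t$. Under $\mathbb H_t$, the variable $\pi_{t-k,t}$ is independent of $\mathcal B_t$. Therefore
$$\mathbb E^{\mathbb Q}\big[1_{O_t^c}\,\pi_{t-k,t}\langle\nu_{t-k}\rangle_t\big]\le\delta k^{-12}\,\mathbb E^{\mathbb P}[\bar G_t;\tau=t-k].$$
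Summing over $t$ and $k$, and letting $\eta\to0$ sufficiently slowly with $\epsilon$, proves the lemma. ∎

### A.4 Proof of Proposition 1

Put $\Lambda=e^\lambda$. It suffices to treat sequences of rules with $\mathbb P(\tau=\infty)\ge\beta$, for some fixed $\beta>0$. A *hit* is any time at which the sample lies in $A_t$, and not only the first such time.

**Step 1: Separating time scales.** Fix a large integer $d$, and let $\Gamma=\max(2,\lceil1/\epsilon\rceil)$, so that $\Gamma\to\infty$. (If $\epsilon=0$ there is nothing to prove.) Divide time into *scales* $[\Gamma^s,\Gamma^{s+1})$, $s\ge0$.

Let $\mu=\mathbb P(\tau\in\cdot)+\mathbb Q(\tau\in\cdot)$ on the finite times. Mark at most $2d$ quantiles of $\mu$, so that every interval without a mark has mass at most $1/d$.

On each side of each mark, one of the next $2d^2+1$ scales has mass at most $d^{-2}$. Declare one such scale a *gap*, omitting the left one if fewer scales are available. The gaps have total mass at most $4/d$.

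The remaining times form at most $4d+1$ intervals, which we call *groups*. Each group either spans at most $4d^2+3$ scales, or has mass at most $1/d$.

Let $P_i$ and $Q_i$ be the probabilities of a hit in group $i$ under $\mathbb P$ and $\mathbb Q$. By Lemma 3,
$$\mathbb Q(\tau=\infty)\ge\prod_i(1-Q_i)-4/d-o(1),\qquad\mathbb P(\tau=\infty)\le\prod_i(1-P_i)+o(1).$$

**Step 2: Comparing within groups.** Apply Lemma 4 to the rule restricted to group $i$. Lemma 1(b) on $[1,M]$ makes the error terms $o(1)$, and gives $Q_i\le\Lambda P_i+o(1)$.

If the group spans boundedly many scales, then Lemma 1(b) applies to it with $\lambda=0$, because $c\log\log\Gamma\to0$. In that case $Q_i\le P_i+o(1)$.

Otherwise the group has mass at most $1/d$. A hit in it, with no hit in an earlier group, places $\tau$ in this group or in a gap. Lemma 3 then gives $\beta P_i\le5/d+o(1)$.

In both cases, $1-Q_i\ge(1-P_i)^{\Lambda_d}-o(1)$, for constants $\Lambda_d$ that decrease to $\Lambda$ as $d\to\infty$. Hence
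$$\mathbb Q(\tau=\infty)\ge\mathbb P(\tau=\infty)^{\Lambda_d}-4/d-o(1).$$
Letting $d\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 1(i)

We may assume $\Lambda=e^\lambda<\infty$. By decoupling, we may also take the reference bag $U$ to be i.i.d. and independent of the later data. Given $U$, a count rule is a symmetric rule.

**Step 1: Early and late times.** Fix $d$. For some $a\in\{4,4^2,\dots,4^d\}$, we have $\mathbb Q(n^a<\tau\le n^{4a})\le1/d$. Put $m_*=n^a$ and $t_*=n^{4a}$.

Let $e(U)$ be the conditional $\mathbb P$-probability of no hit up to $m_*$. Let $l(U)$ and $l^{\mathbb Q}(U)$ be the conditional probabilities of a hit after $t_*$, under $\mathbb P$ and $\mathbb Q$.

Since $\min(M,m_*)\le K^a$, Proposition 1 applies to the early times with the same $\lambda$. Together with Lemma 3, it gives
$$\mathbb Q(\tau=\infty)\ge\mathbb E\big[\Psi\,(1-l^{\mathbb Q}(U))\big]-1/d-o(1),\qquad\Psi=e(U)^\Lambda.\tag{9}$$

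**Step 2: Late times cause no distortion.** We show that
$$\mathbb E[\Psi\, l^{\mathbb Q}(U)]\le\mathbb E[\Psi\, l(U)]+o(1).\tag{10}$$
This is trivial if $M\le t_*$, so assume $M>t_*$. We work under $\mathbb P$.

Let $\widetilde G_t$ be the minimum of $2t$ and the value of $G_{n+t}$ on the pooled sample. The pooled vector $Z$ is a linear combination of the reference and post-treatment vectors:
$$Z^{\rm pool}=\sqrt{\tfrac{t}{n+t}}\,Z^{\rm post}+\sqrt{\tfrac{n}{n+t}}\,Z^{\rm ref}.$$
For $t\ge n$, it follows that
$$|\log\bar G_t-\log\widetilde G_t|\le2\sqrt{n/t}\,\big(|Z^{\rm post}|_*^2+|Z^{\rm ref}|_*^2\big).$$
By (F1) and Lemma 1, $\|\bar G_t-\widetilde G_t\|_4\le C\sqrt{n/t}$. Summing fourth powers gives
$$\Big\|\sup_{t>t_*}|\bar G_t-\widetilde G_t|\Big\|_4\to0.$$

The variable $\widetilde G_t$ depends only on the pooled bag, so it is independent of $N_1,\dots,N_t$. Its first two moments are $1+o(1)$, uniformly in $t$.

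Let $\tau'$ be the first hit after $t_*$. By this independence,
$$\mathbb E[\bar G_{\tau'+k};\tau'+k\le M]\le1+o(1)\quad\text{uniformly in }k,\qquad\mathbb E[\widetilde G_{\tau'}^2;\tau'<\infty]\le2 .$$
Applying Lemma 4 given $U$, and averaging against $\Psi$, we obtain
$$\mathbb E[\Psi\,l^{\mathbb Q}(U)]\le\mathbb E[\Psi\,\widetilde G_{\tau'};\tau'<\infty]+o(1).$$

The quantity $e(U)$ is a function of the vector of slot probabilities, and it is $m_*$-Lipschitz in $\ell^1$. Let $\widehat\Psi$ be the value of $\Psi$ at the empirical frequencies $N_{t_*}/t_*$. Then
$$\mathbb E|\Psi-\widehat\Psi|\le\Lambda m_*\sqrt{(n+1)/t_*}\to0.$$
Both variables lie in $[0,1]$, so the Cauchy–Schwarz inequality lets us replace $\Psi$ by $\widehat\Psi$. As $\widehat\Psi$ depends only on the counts, independence gives
$$\mathbb E[\widehat\Psi\,\widetilde G_{\tau'};\tau'<\infty]=\mathbb E[\widehat\Psi;\tau'<\infty]+o(1)=\mathbb E[\Psi\,l(U)]+o(1).$$
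This proves (10).

**Step 3: Conclusion.** Lemma 3 under $\mathbb P$ gives $\mathbb E[e(U)(1-l(U))]\ge1-\alpha-o(1)$. Since $\Lambda\ge1$, Jensen's inequality gives
$$\mathbb E[e^\Lambda(1-l)]\ge\mathbb E[(e(1-l))^\Lambda]\ge(1-\alpha)^\Lambda-o(1),$$
where $e=e(U)$ and $l=l(U)$. Combine this with (9) and (10), and let $d\to\infty$. ∎

### A.6 Proof of Theorem 1(ii)

The rule has level $\alpha$ by Ville's inequality. By part (i), only the lower bound is needed. Decouple the reference bag as before. The windows $I_l=[\ell^{2l-1},\ell^{2l+1/2}]$, $l\le k$, are disjoint and end well before $K^{1/40}$.

**Step 1: Removing the ranks.** Take $t\le K^{1/40}$ and $\theta\le1$ with $\theta^2t\le2\sqrt\ell$, and work under $\mathbb P$. Let $S_t'$ be a conditionally independent copy of $S_t$ given $N_t$.

The sum $\sum_i\mathbb E[Y_i\mid\widetilde R_i]$ is a function of $N_t$. Hence
$$\mathbb E|S_t-S_t'|\le2t\,\mathbb E\big|Y_1-\mathbb E[Y_1\mid\widetilde R_1]\big|\le Ct/\sqrt n .$$
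For the last step, compare matched order statistics of two independent normal samples of size $n+1$. Their average distance is the $L^1$ distance between the two empirical distribution functions, which has mean $O(n^{-1/2})$.

Using $|e^x-e^y|\le(e^x+e^y)\min(1,|x-y|)$, we obtain
$$\mathbb E|W_t^\theta-X_t^\theta|\le2\|X_t^\theta\|_2\,(Ct/\sqrt n)^{1/2}\le K^{-1/5}$$
for large $K$.

The event $|W_t^\theta-X_t^\theta|>1/\ell$ is symmetric in $Y_1,\dots,Y_t$. Since the density of $\mathcal B_t$ has $L^2$ norm at most 2, its $\mathbb Q$-probability is at most $2(\ell K^{-1/5})^{1/2}$. By a union bound, with probability tending to one, we may replace $W_t^{\theta_{l'}}$ by $X_t^{\theta_{l'}}$ at an error of $1/\ell$. This holds simultaneously for all $l'\ge l$ and all $t=\lceil s\rceil$ with $s\in I_l$.

**Step 2: Brownian approximation.** Expand the square root of the spectral density as a binomial series in the convolution algebra with norm $\sum_h(1+|h|)|a_h|$. This gives
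$$Y_t=\sum_ha_h\xi_{t-h},\qquad\sum_ha_h=\sqrt{1+c},\qquad\sum_h|h||a_h|\le1,$$
with i.i.d. standard normal $\xi_t$. Thus $S_t-\sqrt{1+c}\sum_{i=1}^t\xi_i$ is Gaussian with bounded variance.

Embed the partial sums of $\xi$ in a Brownian motion $\omega$. Gaussian union bounds show that, with probability tending to one,
$$\sup_{s\le K}\big|S_{\lceil s\rceil}-\sqrt{1+c}\,\omega_s\big|\le\ell^{2/3},\qquad\max_{l\le k}\ \theta_l\sup_{s\le\ell^{2l-1}}|\omega_s|\le\ell^{-1/4}.$$
On this event, uniformly over $l$ and $s\in I_l$, we have $X_{\lceil s\rceil}^{\theta_{l'}}=1+o(1)$ for every $l'>l$. Moreover,
$$\log X_{\lceil s\rceil}^{\theta_l}=\sqrt{1+c}\,\omega^{(l)}_u-u/2+o(1),\qquad u=\theta_l^2(s-\ell^{2l-1}).$$
Here the $\omega^{(l)}$ are the rescaled increments of $\omega$ on the windows, so they are independent Brownian motions.

**Step 3: Counting crossings.** Fix $\eta>0$, and put $x_l=\log\{k(1/\alpha-1+\eta)+l\}$. On the events above, the rule rejects if, for some $l$,
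$$\sup_{0\le u\le\sqrt\ell/2}\big(\sqrt{1+c}\,\omega_u^{(l)}-u/2\big)\ge x_l .$$
Indeed, component $l$ and the $k-l$ later components then sum to at least $k/\alpha+\eta k-o(k)$.

These crossings are independent. Over all $u\ge0$, the crossing probability is $e^{-x_l/(1+c)}$. Restricting to $u\le\sqrt\ell/2$ lowers it by at most $Ce^{-\sqrt\ell/C}=o(1/k)$. Since $c\log k\to\lambda$, the sum of the crossing probabilities tends to
$$e^\lambda\log\frac{1/\alpha+\eta}{1/\alpha-1+\eta}.$$
The probability of no crossing is at most the exponential of minus that sum. Letting $\eta\downarrow0$ bounds the limiting probability of no rejection by $(1-\alpha)^{e^\lambda}$. This includes the case $\lambda=\infty$. ∎

### A.7 Proof of Theorem 2

Decouple the reference bag.

For (i), the Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_M)$ is at most $CM\sum_hr_h^2\le CM\epsilon^2$. The claim follows from Pinsker's inequality.

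For (ii), let $y$ be the $\lceil n/2\rceil$-th smallest reference observation, and put $\chi_t=1\{Y_t>y\}$. Define
$$D_b=1\{\chi_{3b-2}=\chi_{3b-1}\}-1\{\chi_{3b-2}=\chi_{3b}\},\qquad W_{3m}=\prod_{b\le m}(1+\theta D_b),$$
with $\theta=\epsilon/80$. Under $\mathbb P$, swapping the last two observations of a triple changes the sign of $D_b$. It preserves their law given the earlier reduced ranks. So $W$ is a test martingale, once intermediate times are filled in by conditional expectations.

With probability tending to one, $|y|\le1$. Condition on such a $y$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at $(y,y)$, which is at least $1/(2\pi e)$. Hence
$$\mathbb E^{\mathbb Q}D_b\ge(r_1-r_2)/(\pi e)\ge2\theta .$$

The maximal correlation between Gaussian vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). The covariances of the $D_b$ are therefore summable, and $\operatorname{Var}(\sum_{b\le m}D_b)\le Cm$. Using $\log(1+\theta D_b)\ge\theta D_b-\theta^2$ with $m=\lfloor M/3\rfloor$, we obtain
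$$\log W_{3m}\ge m\theta^2-O_{\mathbb Q}(\theta\sqrt m)\to\infty$$
in probability. ∎

### A.8 Proof of Corollary 1

Normalize the per-period variance to one. A block sum has variance $V_B\sim B(1+2\sum_{h\ge1}\varrho_h)$. The autocorrelations of the block means are
$$r_l=V_B^{-1}\sum_{h\ge1}(B-|h-lB|)_+\,\varrho_h\ge0.$$
For $h\ge1$,
$$\sum_{l\ge1}(B-|h-lB|)_+=\min(h,B),\qquad\sum_{l\ge1}l\,(B-|h-lB|)_+=h.$$
Hence $c\sim\epsilon\sim D/B$. Since $\epsilon-c=2\sum_l(l-1)r_l=o(\epsilon)$, we also have $r_1\sim\epsilon/2$ and $r_2=o(\epsilon)$.

The formula in (i) follows from Theorem 1, applied along subsequences on which $(D/B)\log\log n$ converges in $[0,\infty]$. If $B\le\sqrt{T_0}$, then $\log\log n=\log\log T_0+O(1)$. If $B>\sqrt{T_0}$, then both iterated logarithms are $o(B)$. This gives the two equivalences.

For (ii), note that $M\epsilon^2\sim D^2T_1/B^3$ and apply Theorem 2. Theorem 1(ii) shows that the limiting worst-case size is never below $\alpha$. ∎
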